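# Spurious Fixed Points of the Empirical Bellman Operator for Average-cost MDPs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Empirical relative value iteration replaces the expectation in the Bellman operator by an average over n noise samples. The samples are shared by all state-action pairs and are redrawn at every step. We ask what the empirical operator computes if they are never redrawn. For an average-cost Markov decision process whose Bellman operator is a span contraction, we prove that logarithmically many samples give the empirical operator a fixed point with nearly the correct gain. We then show that this fixed point can be far from the optimal value function. For every large n, there is a model with exp(O(log⁴ n)) state-action pairs and an arbitrarily small contraction coefficient in which, with high probability, every fixed point has span error at least n. In a variant, every resulting policy is suboptimal by a constant, although independent samples from the same model yield a nearly optimal policy. Thus no polylogarithmic sample size suffices. The construction embeds an interactive proof in the simulator.**

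## I. Introduction

Large Markov decision processes (MDPs) are often specified by a simulator, which maps a state, an action and a random number to the next state. Empirical dynamic programming [3] uses the simulator to replace the Bellman operator by a sample average. Gupta, Jain and Glynn [1] developed this approach for the average-cost criterion, assuming that the Bellman operator contracts the span seminorm. Their algorithm, empirical relative value iteration (ERVI), draws $n$ random numbers, feeds them to every state-action pair, applies the resulting operator $\hat T_n$ once, and draws again. The sample size in their guarantee is logarithmic in the number of state-action pairs.

The operator $\hat T_n$ is itself the Bellman operator of an MDP, so one could keep the first batch and solve for its fixed point. This is the sample-average, or plug-in, solution. For discounted costs it is accurate with logarithmically many samples, because the discount factor makes every empirical operator a contraction. For average costs, it was noted in [1] that contraction can be lost. It returns as $n\to\infty$ for a fixed model [4], but this does not address batches much smaller than the state space.

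The plug-in method is well understood when different state-action pairs receive independent samples [5], [6]. For average costs, Zurek and Chen [7] bound its error in terms of the span of the empirical solution, on the event that the empirical model is weakly communicating. They also show that this span cannot be dropped from the bound for general weakly communicating models. In [8], they prove that the method is minimax optimal for models of bounded diameter. For shared samples, Ng and Jordan [9] showed that a complicated simulator can defeat uniform convergence over an infinite policy class. To our knowledge, the fixed points of $\hat T_n$ under the contraction assumption of [1] have not been studied for small batches.

In this paper, we ask whether these fixed points exist and whether they are accurate. They exist as soon as $n$ is logarithmic in the size of the model, for every simulator. Our main result is that they need not be accurate for any polylogarithmic $n$. Iteration with one batch can first approach the optimal value function and then move far away from it.

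The counterexample treats the MDP as a verifier and the controller as a prover, a viewpoint due to Papadimitriou [10]. It borrows the reduction of several polynomial evaluations to one from [11] and the streaming evaluation of a polynomial from [12]. Postponing a check by folding it into a running claim is also the idea behind accumulation schemes [13]. The existence proof combines a variance argument in the spirit of [5] with the entropy increments used for random walks on groups [14].

## II. Average-cost MDPs and the Empirical Operator

### A. Preliminaries

Let $\mathcal S$ be a finite state space and $\mathcal K$ a finite set of permissible state-action pairs. The cost $c(s,a)$ lies in $[0,1]$. The next state is $f(s,a,W)$, where $W$ is uniform on $[0,1]$, and its law is $p(\cdot|s,a)$. We write $\operatorname{span}(v)=\max v-\min v$ and

$$\alpha=1-\min_{(s,a),(s',a')\in\mathcal K}\ \sum_{j\in\mathcal S}\min\{p(j|s,a),p(j|s',a')\}.$$

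*Assumption 1:* $\alpha<1$.

This is the assumption of [1]. It implies that each stationary policy $\pi$ has one recurrent class, and hence a constant average cost $g^\pi$. The Bellman operator

$$Tv(s)=\min_a\big(c(s,a)+\mathbb E[v(f(s,a,W))]\big)$$

contracts the span by the factor $\alpha$ [2, Section 6.6]. The equation $Tv^\star=v^\star+g^\star$ determines the optimal gain $g^\star$, and determines $v^\star$ up to a constant. The spans of $v^\star$ and of all $T^k0$ are at most $1/(1-\alpha)$.

Given independent samples $W_1,\dots,W_n$, the empirical Bellman operator is

$$\hat T_nv(s)=\min_a\Big(c(s,a)+\frac1n\sum_{i=1}^nv(f(s,a,W_i))\Big).\tag{1}$$

It belongs to the *empirical MDP*, which at each step uses a uniformly chosen one of these samples. All powers of $\hat T_n$ below use the same batch. We call $\hat v$ a *fixed point* if

$$\hat T_n\hat v=\hat v+\hat g\tag{2}$$

for a constant $\hat g$. This means that the class of $\hat v$ is fixed in the quotient space of [1]. A policy is *greedy* for $\hat v$ if it attains the minimum in (1) with $v=\hat v$.

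### B. Two Standard Estimates

The operator $\hat T_n$ is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm. Hence (2) implies $|\hat g-g^\star|\le\|\hat T_nv^\star-Tv^\star\|_\infty$. By Hoeffding's inequality, with probability at least $1-\delta$, every solution of (2) has

$$|\hat g-g^\star|\le\frac1{1-\alpha}\sqrt{\frac{\log(2|\mathcal K|/\delta)}{2n}}.\tag{3}$$

Applying the same inequality to the functions $T^j0$, $j<k$, gives, for each fixed $k$ and with probability at least $1-\delta$,

$$\operatorname{span}(\hat T_n^k0-v^\star)\le\frac1{1-\alpha}\Big(\alpha^k+k\sqrt{\frac{2\log(2k|\mathcal K|/\delta)}{n}}\Big).\tag{4}$$

Thus one small batch suffices if the iteration is stopped early. Neither estimate shows that (2) has a solution, or locates one.

## III. Fixed Points of the Empirical Operator

We begin with existence.

*Theorem 1:* There is an absolute constant $C$ with the following property. If Assumption 1 holds, $\delta\in(0,1)$ and

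$$n\ge\frac{C}{1-\alpha}\log\frac{2|\mathcal K|}{\delta},$$

then $\hat T_n$ has a fixed point with probability at least $1-\delta$.

Together with (3) and (4), this suggests that the fixed point should be close to $v^\star$. Our main result shows that it need not be.

*Theorem 2:* Fix $\alpha_0\in(0,1)$. There is a constant $C_0$ such that, for every sufficiently large $n$, there is an MDP with a simulator $f$ and costs in $[0,1]$ satisfying

$$\alpha\le\alpha_0,\qquad\log|\mathcal K|\le C_0\log^4n,\tag{5}$$

for which the following hold with probability at least $1-1/n$:

1) $\hat T_n$ has a fixed point, and every fixed point satisfies $\operatorname{span}(\hat v-v^\star)\ge n$.
2) For every $v_0$, $\limsup_{k\to\infty}\operatorname{span}(\hat T_n^kv_0-v^\star)\ge n$.

In this model, (4) shows that the error is $O(n^{-1/2}\log^3n)$ after $O(\log n)$ iterations from zero. Further iterations destroy this accuracy. The error can also change the decisions.

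*Theorem 3:* Fix $\alpha_0\in(0,1)$. For every sufficiently large $n$, there is an MDP with a simulator $f$ and costs in $[0,1]$ that satisfies (5), has diameter at most $2/\alpha_0$, and has the following property. With probability at least $1-1/n$, $\hat T_n$ has a fixed point, and every policy $\pi$ that is greedy for a fixed point satisfies

$$g^\pi\ge g^\star+\tfrac16.$$

Here the diameter is the largest, over pairs of states, of the least expected time needed to travel from one to the other.

Consequently, any sample-size threshold that guarantees an accurate fixed point, or a nearly optimal greedy policy, is at least

$$\exp\big(c_0(\log|\mathcal K|)^{1/4}\big)$$

for some $c_0>0$ depending on $\alpha_0$. This exceeds every power of $\log|\mathcal K|$.

The failure in Theorem 3 is caused by sharing the samples. Suppose that each pair in the same MDP receives $n$ samples independently. Then [8, Theorem 4.3] states that, with probability at least $1-\delta$, every deterministic bias-optimal policy of the empirical model has suboptimality at most $54\sqrt{D_0\log(24|\mathcal S|^3|\mathcal A|/\delta)/n}$. Here $D_0$ is the diameter and $\mathcal A$ is the action set. Such policies are greedy for a fixed point, and in our model this bound is $O(n^{-1/2}\log^2n)$.

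We prove Theorems 2 and 3 in Section IV and Theorem 1 in Section V.

## IV. Analysis of the Counterexample

We first describe the idea. The state contains a register, to which most steps add a uniformly random key. This erases the past in the true model and makes $\alpha$ small. The empirical model has only $n$ keys, so its controller can identify the keys and remove them. We require it to announce the keys that it removes, and charge slightly more for a false announcement.

The state is too small to store all announcements. It folds them into one claim about a polynomial that encodes the batch, and audits this claim periodically. A controller with a false claim can pass the audit only by making another false announcement, which leaves it with another false claim. It therefore keeps paying for a very long time, while a controller with a true claim pays nothing.

### A. Construction of the Model

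Throughout this section, $n$ is sufficiently large in terms of $\alpha_0$. Set

$$\theta=\alpha_0/2,\qquad d=\lceil3\log_2n\rceil,\qquad M=2^d,\qquad J=\lceil20(2/\theta)^{10}\log n\rceil,$$

$$L=2d+5+J,\qquad\Delta=(d+L)(J+1)L,\qquad\lambda=\frac1{n(J+1)}.$$

Let $\mathbb F$ be a prime field of size $q\in(M^{10},2M^{10})$. A *label* is an integer $x\in\{0,\dots,M-1\}$, and $\bar x\in\mathbb F^d$ is its vector of binary digits.

The simulator converts $W$ into three independent variables $(\xi,X,Y)$. The label $X$ is uniform, the *key* $Y$ is uniform on $\mathbb F^L$, and $\xi\in\{0,1\}$ equals $1$ with probability $1-\theta$. A sample with $\xi=1$ is called a *jump*.

**Polynomials.** For $e\in\mathbb F^L$, let $\tilde e$ be the polynomial of degree at most $L$ with $\tilde e(0)=0$ and $\tilde e(i)=e_i$ for $1\le i\le L$. For a label $x$ and $z\in\mathbb F^{d+1}$, put

$$\phi_{x,e}(z)=\tilde e(z_{d+1})\prod_{i=1}^d\big(\bar x_iz_i+(1-\bar x_i)(1-z_i)\big).$$

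This polynomial has degree at most $d+L$. Its value at $(\bar x',i)$ is $e_i$ if $x'=x$, and zero for every other label $x'$.

**Registers and records.** A *register* is a vector $y\in\mathbb F^L$. Its last $J$ coordinates form its *tag*. A *record* is a tuple

$$\sigma=(b,z,\eta,z',\eta'),$$

where $b$ is a label, $z,z'\in\mathbb F^{d+1}$ and $\eta,\eta'\in\mathbb F$. We identify a record with a register by appending the zero tag. The pair $(z,\eta)$ will be the running claim, $(z',\eta')$ the claim under audit, and $b$ the position of the audit.

**Reports.** A *report* $a$ consists of:

- a record $\sigma=(b,z,\eta,z',\eta')$;
- *announcements* $(x_0,e_0),\dots,(x_j,e_j)$, where $0\le j\le J$, each $x_l$ is a label and each $e_l\in\mathbb F^L$;
- a univariate polynomial $h$ over $\mathbb F$ of degree at most $\Delta$.

Its *assertions* are the point-value pairs $(z,\eta)$ and $((\bar x_l,i),e_{l,i})$, for $0\le l\le j$ and $1\le i\le L$. List them in a fixed order as $(z^{(i)},\eta^{(i)})$, $0\le i\le(j+1)L$. Let $\zeta_a:\mathbb F\to\mathbb F^{d+1}$ be the polynomial curve of degree at most $(j+1)L$ with $\zeta_a(i)=z^{(i)}$. This curve does not depend on $h$.

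The report is permissible at the register $y$ if

- (R1) $x_0=b$ and $y=\sigma+e_1+\dots+e_j$;
- (R2) $h(i)=\eta^{(i)}$ for every assertion;
- (R3) $\eta'=\phi_{b,e_0}(z')$ whenever $b=M-1$.

A permissible report always exists: take the zero record, announce $(0,0)$ and $(0,y)$, and choose $h$ by interpolation.

Given a *challenge* $r\in\mathbb F$, put $z^+=\zeta_a(r)$ and $\eta^+=h(r)$. Define the next record by

$$\sigma^+(a,r)=\begin{cases}(b+1,\ z^+,\eta^+,\ z',\ \eta'-\phi_{b,e_0}(z')),&b<M-1,\\(0,\ z^+,\eta^+,\ z^+,\eta^+),&b=M-1.\end{cases}\tag{6}$$

**Transitions.** A *core state* is either a register or a waiting state. A waiting state consists of a register $y$, a report $a$ permissible at $y$, and a list of one to nine labels. The actions at a register are its permissible reports, and choosing one starts an empty list. A waiting state has only one action.

In either case, a jump leads to the register $y+Y$, discarding the report and the list. Any other sample appends $X$ to the list. When the list reaches ten labels, they are read as the base-$M$ digits of a challenge $r$, and the next core state is the register $\sigma^+(a,r)$.

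**Costs.** A state of the MDP is a pair $(s,\rho)$, where $s$ is a core state and $\rho\in[-1,1]$ is a multiple of $1/(J+1)$. When a report is chosen, the next value of $\rho$ is

$$\frac1{J+1}\Big(\sum_{l:\,e_l=0}\mathbf 1\{X=x_l\}-\sum_{l:\,e_l\ne0}\mathbf 1\{(X,Y)=(x_l,e_l)\}\Big),\tag{7}$$

whether or not the sample is a jump. After a waiting state, the next value is zero. The *fee* for a report is $\lambda$ times the number of its announcements with $e_l\ne0$, and the fee for waiting is zero. The cost is the current $\rho$ plus the fee.

We call this model $\mathsf M$. Its costs, and those of the variant used for Theorem 3, lie in $[-1,3]$. At the end we replace $c$ by $(c+1)/4$. This divides relative values and differences of gains by four, and preserves greedy policies.

*Lemma 4:* The model $\mathsf M$ satisfies (5).

*Proof:* Fix a state-action pair. Consider the event that the sample is a jump and that $X$ is not a label announced at this step. It is independent of $Y$, and its probability is at least $(1-\theta)(1-(J+1)/M)\ge1-\alpha_0$. On this event the next state is uniform on $\mathbb F^L\times\{0\}$. Hence $\alpha\le\alpha_0$.

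A state-action pair is described by $O(\Delta)=O(\log^3n)$ field elements, and $\log q=O(\log n)$. This gives the bound on $|\mathcal K|$. ∎

### B. Properties of the Empirical Model

Write the batch as $(\xi_i,X_i,Y_i)$, $1\le i\le n$. A *short combination* is a sum $\sum_i\nu_iY_i$ with $\nu\in\mathbb Z^n$ and $\|\nu\|_1\le2J$. Call the batch *regular* if

- (B1) its labels are distinct;
- (B2) at least $\theta n/2$ samples are not jumps;
- (B3) every short combination with $\nu\ne0$ has a nonzero tag.

These conditions fail with probabilities at most $1/(2n)$, $e^{-\theta n/8}$ and $(2n+1)^{2J}q^{-J}\le n^{-2}$, respectively. For the last bound, note that $q>2J$, so each such combination has a uniform tag. From now on we fix a regular batch.

Call a register *foreign* if its tag differs from that of every short combination, including zero. By the same count, all but a fraction $n^{-2}$ of the registers are foreign.

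Define $D(X_i)=Y_i$, and $D(x)=0$ for labels outside the batch. Put

$$\Phi_b=\sum_{x=b}^{M-1}\phi_{x,D(x)},\qquad\Phi=\Phi_0.$$

Then $\Phi(\bar x,i)=D(x)_i$ and $\Phi(0)=0$. An announcement $(x,e)$ is a *lie* if $e\ne D(x)$.

We next eliminate $\rho$ by charging it one step early. Let $\hat c(s,a)$ be the fee plus the batch average of the next value of $\rho$. By (B3), all $Y_i$ are nonzero. By (B1) and (7), an announcement $(x,0)$ therefore contributes $\lambda\mathbf 1\{D(x)\ne0\}$ to $\hat c$. An announcement $(x,e)$ with $e\ne0$ contributes $\lambda-\lambda\mathbf 1\{D(x)=e\}$. Hence

$$\hat c(y,a)=\lambda\cdot(\text{number of lies in }a),\tag{8}$$

and $\hat c=0$ at waiting states.

Let $\hat U$ be the empirical Bellman operator on core states with cost $\hat c$. Every function in the range of $\hat T_n$ has the form $\rho+u(s)$, and

$$\hat T_n(\rho+u)=\rho+\hat Uu.\tag{9}$$

It therefore suffices to study $\hat U$. Recall that $\hat U^t0(s)$ is the least expected total cost over $t$ steps from $s$, where strategies may depend on the history and on the batch.

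An *attempt* begins at each visit to a register. It ends either with a jump or with a *completion*, meaning ten consecutive samples that are not jumps. A *round* is a sequence of attempts up to and including the next completion. We say that a round *overflows* if it contains more than $J$ jumps.

By (B2), each attempt completes with conditional probability at least $(\theta/2)^{10}$. By the choice of $J$, under any strategy,

$$\mathbb P\{\text{a round begun in the first }t\text{ steps overflows}\}\le tn^{-20}.\tag{10}$$

A round that does not overflow lasts at most $10(J+1)$ steps.

*Lemma 5:* At the zero register, $\hat U^t0(0)\le t^2n^{-20}$ for all $t$.

*Proof:* Call a record valid if $\Phi(z)=\eta$ and $\Phi_b(z')=\eta'$. The zero record is valid.

Suppose that a round starts at a valid record $\sigma$, and that its jumps so far had labels $x_1,\dots,x_j$, where $j\le J$. The controller reports $\sigma$, announces $(b,D(b))$ and the pairs $(x_l,D(x_l))$, and takes $h=\Phi\circ\zeta_a$. This polynomial has degree at most $\Delta$.

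Condition (R1) holds by the transition rule. Condition (R2) holds because every assertion gives the true value of $\Phi$. Condition (R3) follows from validity and $\Phi_{M-1}=\phi_{M-1,D(M-1)}$. The report contains no lie, and by (6) the next record is valid for every challenge.

This strategy pays nothing until an overflow. Afterwards, any choice of reports costs at most one per step. The bound follows from (10). ∎

*Lemma 6:* Let $t=n^7$. From a foreign register, under any strategy, the total cost $\hat c$ of the first $t$ steps is at least $n^2$ with probability at least $1-n^{-2}$.

*Proof:* Call an attempt *lucky* if its report has $h\ne\Phi\circ\zeta_a$, but it completes with a challenge $r$ such that $h(r)=\Phi(\zeta_a(r))$. There are at most $\Delta$ such challenges. The report is chosen before the ten samples are drawn, and by (B1) each challenge has probability at most $n^{-10}$.

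Together with (10), this shows that a lucky attempt or an overflowing round begins in the first $t$ steps with probability at most

$$t\Delta n^{-10}+tn^{-20}\le n^{-2}.$$

Assume that neither occurs. We consider the final report of each round, which is the one that completes.

1) The final report of the first round contains a lie. Otherwise, (R1) would express the initial register as a record plus a short combination, and that register would not be foreign.

2) Suppose that a later round starts at the record $\sigma$ and that its final report contains no lie. Then the reported record is $\sigma$. Indeed, by (R1) the two records differ by a short combination. This combination has zero tag, so it vanishes by (B3).

3) Every round ends with a record satisfying $\Phi(z)\ne\eta$. We prove this by induction. By 1) and 2), the final report either contains a lie or repeats the preceding record. In either case, one of its assertions gives a wrong value of $\Phi$. Thus $h\ne\Phi\circ\zeta_a$ by (R2). Since the attempt is not lucky, $\eta^+\ne\Phi(z^+)$.

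4) Among any $2M$ consecutive rounds, some final report contains a lie. Suppose not. By 1) and 2), each of these reports uses the record produced by the preceding round, so $b$ advances cyclically. One of the first $M$ reports has $b=M-1$. By (6) and 3), it produces a record with $b=0$ and $\eta'-\Phi_b(z')\ne0$. The next $M-1$ rounds preserve this difference, since they announce $e_0=D(b)$. The following report has $b=M-1$, and (R3) forces the difference to be zero. This is a contradiction.

By (8) and the bound on the length of a round, the total cost is at least

$$\lambda\Big\lfloor\frac{t}{20M(J+1)}\Big\rfloor.$$

This is at least $n^2$ for large $n$, because $M\le2n^3$ and $J=O(\log n)$. ∎

### C. Proofs of the Main Results

*Proof of Theorem 2:* Apply Lemma 4 and Theorem 1 with $\delta=n^{-2}$. With probability at least $1-1/n$, the batch is regular and a fixed point exists.

Let $t=n^7$ and let $y$ be foreign. Since $\hat c\ge0$, Lemmas 5 and 6 give

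$$\hat U^t0(y)-\hat U^t0(0)\ge n^2-2.$$

For every $u$, we have $\hat U^t0+\min u\le\hat U^tu\le\hat U^t0+\max u$. Therefore

$$\operatorname{span}(u)+\operatorname{span}(\hat U^tu)\ge n^2-2.\tag{11}$$

By (9) and (11), every fixed point of $\hat T_n$ has span at least $n^2/2-1$. For every $v_0$ and $k\ge1$, the same bound holds for at least one of $\hat T_n^kv_0$ and $\hat T_n^{k+t}v_0$.

After the costs are rescaled, $\operatorname{span}(v^\star)\le1/(1-\alpha_0)$. The corresponding errors are then at least $n^2/8-1/4-1/(1-\alpha_0)$, which exceeds $n$. ∎

*Proof of Theorem 3:* We add *paid actions* to $\mathsf M$, available at every state. Such an action specifies a state $(s',\rho')$ and a register $y'$, and has fee $2$. A jump leads to $(y'+Y,0)$, and any other sample leads to $(s',\rho')$.

The diameter is now at most $1/\theta=2/\alpha_0$, and the proof of Lemma 4 is unchanged. As before, with probability at least $1-1/n$, the batch is regular and a fixed point exists.

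Define $\hat c$ and $\hat U$ as before for the enlarged model. Equation (9) and Lemma 5 still hold. If $\hat\theta$ is the fraction of samples that are not jumps, a paid action has

$$\hat c=2+\hat\theta\rho'\ge\beta:=2-\hat\theta\in[1,2],$$

with equality when $\rho'=-1$.

Let $\hat Uu=u+\hat g$, normalized so that $\min u=u(s_*)=0$. Consider a greedy action at $s_*$. Since $\hat c\ge0$, the batch average of $u$ over its successors is at most $\hat g$. Like every action, it sends each jump to $y_*+Y$ for some fixed register $y_*$.

The paid action specifying $(s_*,-1)$ and $y_*$ has the same core successors on jumps, and sends every other sample to $s_*$. Its average of $u$ is therefore also at most $\hat g$. Since this action is available everywhere,

$$0\le u\le\beta.\tag{12}$$

Lemma 5 with horizon $n^{10}$ now gives $n^{10}\hat g\le\hat U^{n^{10}}u(0)\le1+\beta$. Hence $\hat g\le3n^{-10}$.

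We claim that every greedy action at a foreign register $y$ is paid. Suppose that a report is greedy there. Choose it and continue greedily, for $t=n^7$ steps in total. The first report contains a lie because $y$ is foreign, so it costs at least $\lambda$.

Until its first paid action, this strategy agrees with a strategy for $\mathsf M$. By Lemma 6, with probability at least $1-n^{-2}$ it either takes a paid action or accumulates cost at least $n^2$. In both cases its total cost is at least $\lambda+\beta$. Since the strategy is greedy and $u\ge0$,

$$u(y)+t\hat g\ge(1-n^{-2})(\lambda+\beta).$$

Thus $u(y)\ge\beta+\lambda-3n^{-2}-3n^{-3}>\beta$, contradicting (12). This proves the claim.

Finally, we evaluate a greedy policy $\pi$ in the true model. Its average cost is unchanged if we charge the fee plus the true expectation of the next $\rho$. This charge is at least $2-\theta\ge3/2$ for a paid action. For any other action, its absolute value is at most $1/n+1/M\le2/n$. In particular, $g^\star\le2/n$.

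At each step of the true model, the next core state is a foreign register with probability at least $(1-\theta)(1-n^{-2})\ge(1-n^{-2})/2$. Consequently,

$$g^\pi-g^\star\ge\tfrac34(1-n^{-2})-\tfrac4n.$$

After division by four, this exceeds $1/6$ for large $n$. ∎

*Remark 1:* It matters that the common part of the transition laws is spread over many states. Suppose instead that one state is reached with probability at least $\kappa$ from every pair, a case singled out in [1]. If $n\ge8\kappa^{-1}\log(|\mathcal K|/\delta)$, Chernoff's bound makes $\hat T_n$ a span contraction with coefficient $1-\kappa/2$, with probability at least $1-\delta$. Its fixed point then has error at most $(2/\kappa)\operatorname{span}(\hat T_nv^\star-Tv^\star)$. □

## V. Existence of a Fixed Point

We now prove Theorem 1 for an arbitrary simulator. Notation in this section is independent of Section IV. We may assume that $N=|\mathcal S|\ge2$. Put

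$$\gamma=1-\alpha,\qquad m=\lceil5/\gamma\rceil,\qquad R=\lceil32\log N\rceil.$$

If $C$ is large enough, then $n\ge4Rm$.

Let $\mathcal E$ be the event that the empirical MDP has a stationary policy $\pi$, a nonempty set $\mathcal C$ closed under $\pi$, and a state $s'$ from which no choice of actions can reach $\mathcal C$.

Outside $\mathcal E$, the optimal gain of the empirical MDP is constant. To see this, take a recurrent class of least gain under an optimal policy. Every state can reach this class, and following shortest paths reaches it almost surely. For a finite MDP with constant optimal gain, the optimality equations reduce to (2) and have a solution [2, Section 9.1]. It therefore suffices to bound $\mathbb P(\mathcal E)$.

Independently of the batch, draw words $V_1,V_1',\dots,V_R,V_R'$, each consisting of $m$ independent uniform indices from $\{1,\dots,n\}$. Let $I$ be the set of indices that occur, so that $|I|\le n/2$.

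For $z\in\mathcal S$, let $B_z$ be the set of states from which $z$ can be reached in zero or more steps, using any actions and only the samples indexed by $I$. Let $\hat u^z(s)$ be the largest probability, in the empirical MDP started at $s$, of being in $B_z$ after $m$ steps. Let $\mathcal F$ be the event that $\operatorname{span}(\hat u^z)\ge1/2$ for some $z$.

*Lemma 7:* $\mathbb P(\mathcal F)\le2N|\mathcal K|\,e^{-n/(256m)}$.

*Proof:* Condition on the words and on $(W_i)_{i\in I}$, which fixes the sets $B_z$. Let $\hat p_{sa}$ be the empirical transition law, and put

$$\bar p_{sa}=\frac1n\sum_{i\in I}\delta_{f(s,a,W_i)}+\Big(1-\frac{|I|}n\Big)p(\cdot|s,a).$$

Define $u_0^z=\mathbf 1_{B_z}$ and $u_{j+1}^z(s)=\max_a\bar p_{sa}u_j^z$. Any two of the laws $\bar p_{sa}$ overlap by at least $\gamma/2$, so

$$\operatorname{span}(u_m^z)\le(1-\gamma/2)^m<1/8.$$

Let $\psi(x)=x-x^2/16$, which is increasing and $1$-Lipschitz on $[0,1]$. Fix $u:\mathcal S\to[0,1]$, and let $\omega$ be its variance under $\bar p_{sa}$. Then

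$$\bar p_{sa}\psi(u)=\psi(\bar p_{sa}u)-\omega/16.$$

Moreover, $n(\hat p_{sa}-\bar p_{sa})\psi(u)$ is a sum of independent centered variables. They are bounded by one in absolute value, and their total variance is at most $n\omega$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E\exp\Big(\frac n{16}\big[\hat p_{sa}\psi(u)-\psi(\bar p_{sa}u)\big]\Big)\le1.$$

Let $G_j$ be the maximum of the bracketed expression over $(s,a)\in\mathcal K$, $z\in\mathcal S$ and $u\in\{u_j^z,1-u_j^z\}$. Then $\mathbb Ee^{nG_j/16}\le2N|\mathcal K|$. By convexity, the same bound holds with $G_j$ replaced by the average of $G_0,\dots,G_{m-1}$. Markov's inequality gives $\sum_{j<m}G_j\le1/16$, except with the probability stated in the lemma.

Since $\psi$ is increasing,

$$\max_a\hat p_{sa}\psi(u_j^z)\le\psi(u_{j+1}^z(s))+G_j,$$

$$\min_a\hat p_{sa}\psi(1-u_j^z)\le\psi(1-u_{j+1}^z(s))+G_j.$$

Iterate these inequalities and use $x-1/16\le\psi(x)\le x$. The first gives $\hat u^z\le u_m^z+1/8$, and the second gives $1-\hat u^z\le1-u_m^z+1/8$. Thus $\operatorname{span}(\hat u^z)<3/8$ for every $z$. ∎

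*Lemma 8:* For every batch in $\mathcal E$, the conditional probability of $\mathcal F$ is at least $1/2$.

*Proof:* Fix the batch and the corresponding $\pi$, $\mathcal C$ and $s'$. Under $\pi$, each word defines a map from $\mathcal C$ to itself, which we also regard as a stochastic matrix. Choose $x_0\in\mathcal C$, and define $x_r=V_r(x_{r-1})$ and $Q_r=(V_r+V_r')/2$. Put

$$\mu_r=\delta_{x_r}Q_{r+1}\cdots Q_R,\qquad\mu_r'=\delta_{V_r'(x_{r-1})}Q_{r+1}\cdots Q_R.$$

These two random distributions have the same law, and $\mu_{r-1}=(\mu_r+\mu_r')/2$. Writing $H$ for entropy, Pinsker's inequality gives

$$\begin{aligned}\mathbb EH(\mu_{r-1})-\mathbb EH(\mu_r)&=\tfrac12\,\mathbb E\big[\mathrm{KL}(\mu_r\|\mu_{r-1})+\mathrm{KL}(\mu_r'\|\mu_{r-1})\big]\\&\ge\tfrac12\,\mathbb E\|\mu_r-\mu_r'\|_{\rm TV}^2.\end{aligned}$$

The left sides sum to at most $\log N$. Hence $\mathbb E\|\mu_r-\mu_r'\|_{\rm TV}\le1/4$ for some $r$.

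Define $B_z'\subseteq B_z$ in the same way as $B_z$, but using only the words numbered above $r$. If $\mu_r'(z)>0$, then $V_r'(x_{r-1})\in B_z'$. It follows that

$$\mathbb E\sum_{z\in\mathcal C}\mu_r(z)\,\mathbf 1\{V_r'(x_{r-1})\in B_z'\}\ge3/4.$$

The word $V_r'$ is independent of $\mu_r$, $x_{r-1}$ and the sets $B_z'$. Averaging over it replaces the indicator by the probability under $\pi$ of moving from $x_{r-1}$ to $B_z'$ in $m$ steps. This probability is at most $\hat u^z(x_{r-1})$.

Thus $\max_{z\in\mathcal C}\max_s\hat u^z(s)$ has expectation at least $3/4$. Since it is at most one, it is at least $1/2$ with probability at least $1/2$. Finally, $\hat u^z(s')=0$ for every $z\in\mathcal C$, because $s'$ cannot reach $\mathcal C$. ∎

*Proof of Theorem 1:* Lemmas 7 and 8 give $\mathbb P(\mathcal E)\le4N|\mathcal K|e^{-n/(256m)}$. Since $N\le|\mathcal K|$ and $m\le6/(1-\alpha)$, this is at most $\delta$ when $C$ is large enough. ∎

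## VI. Conclusion

We studied the fixed points of the operator used in empirical relative value iteration. With logarithmically many shared samples, a fixed point exists, its gain is accurate, and early iterates approximate the optimal value function. The fixed point itself and its greedy policies can nevertheless be wrong at every polylogarithmic sample size, however strongly the true operator contracts. Redrawing the samples or stopping early therefore gives guarantees that solving the sampled model exactly does not.

Our counterexample is a worst-case construction. It depends on $n$ and has large constants, and we make no claim about typical simulators. The exact worst-case sample size also remains open. For fixed $\alpha$, accuracy and confidence, it is at least $\exp(c_0(\log|\mathcal K|)^{1/4})$, while $O(|\mathcal S|+\log|\mathcal K|)$ samples suffice because they estimate every transition law in total variation.
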